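# Incremental metric facility location: a polynomial-time 4-competitive algorithm and a matching lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the incremental facility location problem, facilities are opened and customers are served one after another, and no decision is revoked. For every ℓ, the cost of serving the first ℓ customers is compared with the optimal cost of serving any ℓ customers. Arulselvan, Maurer and Skutella obtained competitive ratio 8 in polynomial time and reported a lower bound of 3. Combining their framework with the best offline algorithm known to us gives about 6.075. For metric service costs, we give a deterministic polynomial-time algorithm with ratio 4. This is optimal: no smaller constant can be guaranteed, even on a line and with unlimited computation. The running time is a polynomial of very high degree; a simpler variant that enumerates sets of at most q facilities has ratio 4 + 4/q. For randomized sequences in the metric case, we obtain ratio $2e^{1/e}+\varepsilon\approx 2.889+\varepsilon$ in polynomial time for every fixed ε > 0, and we prove a lower bound of e.

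**Keywords:** incremental algorithm, facility location, outliers, competitive ratio, online bidding

## 1 Introduction

An instance of the uncapacitated facility location problem (UFLP) has m facilities with opening costs and n customers with service costs. Its robust version [3], denoted ℓ-RFLP, asks for the cheapest way to serve ℓ of the customers. The others are left as outliers.

The incremental facility location problem (IncFLP) of Arulselvan, Maurer and Skutella [1] asks for all values of ℓ at once. We must order the customers, decide when each facility opens, and assign each customer permanently to a facility that is open at its turn. Every prefix of the sequence is measured against the corresponding ℓ-RFLP.

### Motivation

The problem models a network rollout that may be interrupted at any stage. Known guarantees multiply two losses, one for being incremental and one for solving the RFLP only approximately. We show that for deterministic sequences the second loss can be avoided entirely.

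### Previous work

The framework of [1] turns a ρ-approximation for the RFLP into a 4ρ-competitive sequence. The 2-approximation of Jain et al. [9] gives ratio 8, and exact solutions give ratio 4 in exponential time. The same paper presents instances whose numerically computed lower bounds approach 3, and asks whether either bound can be improved.

Luo [11] recently obtained ρ = 571/376, which yields 571/94 ≈ 6.075. This is the best polynomial-time ratio that we know to follow from earlier work. Since the RFLP contains the UFLP, ρ is at least 1.463 unless $NP\subseteq DTIME(n^{O(\log\log n)})$ [8]. Under that assumption, the bound 4ρ cannot fall below 5.85.

The framework uses doubling, as do Chrobak et al. [4] and Lin et al. [10] for other incremental problems. The underlying online bidding problem has optimal ratios 4 (deterministic) and e (randomized) [4]. Standard randomized doubling gives eρ ≈ 4.13 for the IncFLP. The constants 4 and e also govern universal sequencing [6], and a 4-competitive doubling strategy is known for online capital investment, where both purchase and running costs occur [5].

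Our offline subroutine is built from known ingredients. It is the greedy algorithm of [9] with scaled opening costs. We guess expensive facilities and stop at the quota as in [3, 9, 11], handle penalties by the method of Byrka and Lewandowski [2], and finish with greedy augmentation [8]. Our randomized algorithm uses a shortest-path view of concatenation in the spirit of Goemans and Kleinberg [7].

### Contribution

For metric instances we prove the following.

- A 4-competitive sequence can be computed deterministically in polynomial time (Theorem 4.1). The algorithm enumerates sets of up to 100 facilities. A simpler variant with sets of size at most q has ratio 4 + 4/q (Corollary 4.5).
- No constant below 4 can be guaranteed, and none below e for randomized sequences (Theorem 5.1).
- For every fixed ε > 0, a randomized sequence with ratio $2e^{1/e}+\varepsilon$ can be sampled in polynomial time (Theorem 6.1).

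There are two new steps in the deterministic upper bound. First, we concatenate solutions in a way that multiplies opening costs by 4 but service costs only by 2. This complements the greedy algorithm, which loses its factor 2 only on service costs. Second, the greedy algorithm may leave one facility unpaid. We recover its cost by postponing or omitting some of the guessed facilities.

### Organization

Section 2 fixes the notation. Section 3 describes the algorithm and Section 4 analyzes it. Section 5 contains the lower bounds, Section 6 treats randomized sequences, and Section 7 lists open questions.

## 2 Problem definition

Let F be the set of m facilities and R the set of n customers. Facility y has a rational opening cost $f_y\ge 0$. Service costs are rational distances d in a metric on $F\cup R$, where distinct objects may share a location. We write $f(T)=\sum_{y\in T}f_y$, and similarly for other quantities indexed by facilities. Put $d(v,T)=\min_{y\in T}d(v,y)$, $d(v,\emptyset)=\infty$ and $x^+=\max\{x,0\}$. The optimum of the ℓ-RFLP is
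$$OPT_\ell=\min\Big\{f(T)+\sum_{v\in X}d(v,T):\ T\subseteq F,\ X\subseteq R,\ |X|=\ell\Big\}.$$

An incremental sequence is an order $v_1,\dots,v_n$ of R together with sets $F_1\subseteq\dots\subseteq F_n\subseteq F$. Its cost at step ℓ is
$$ALG_\ell=f(F_\ell)+\sum_{k\le \ell}d(v_k,F_k).$$
It is *r-competitive* if $ALG_\ell\le r\,OPT_\ell$ for all ℓ. For a randomized sequence we require $\mathbb E[ALG_\ell]\le r\,OPT_\ell$ for all ℓ.

We need two bookkeeping devices. Fix an integer $q\ge1$.

**Plans.** A *plan* S consists of facilities $T\subseteq F$, a subset $Q\subseteq T$ of *anchors*, customers $X\subseteq R$, and an assignment $\varphi:X\to T$. The *cluster* of an anchor y is $U_y=\varphi^{-1}(y)$. For $y\in T\setminus Q$ we put $U_y=\emptyset$. Define
$$D_y=\sum_{v\in U_y}d(v,y),\qquad a_y=f_y+D_y,\qquad A=a(T).$$
The *price* of $v\in X$ is 0 if v lies in a cluster, and $d(v,\varphi(v))$ otherwise. Let $c(1)\le\dots\le c(|X|)$ be the prices, and let $C(i)=c(1)+\dots+c(i)$. The *weight* and the *error* of S are
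$$w=2A+C(|X|),\qquad \delta=\begin{cases}2\min_{y\in Q}f_y&\text{if }|Q|=q,\\ 0&\text{otherwise.}\end{cases}$$
Note that $w\ge q\delta$. The plan is *stable* if
$$\sum_{v\in X}\big(d(v,T)-d(v,y)\big)^+\le 2f_y\qquad\text{for all }y\in F.\tag{1}$$

**Schedules.** A *schedule* is a list of operations of two kinds.

- open(y, U), with $U\subseteq R$, is charged $f_y+\sum_{v\in U}d(v,y)$. A facility may be opened repeatedly.
- serve(v, y) requires that v is unserved and y has been opened. It is free if $v\in U$ for an earlier open(y, U), and is charged $d(v,y)$ otherwise.

The *length* of a schedule σ is its number of serve operations. Its total charge is $ch(\sigma)$, and $ch_i(\sigma)$ is the charge up to and including the i-th serve operation. A schedule of length n defines an incremental sequence with $ALG_i\le ch_i(\sigma)$ for all i.

Given a plan S, *activating* $y\in T$ means appending open$(y,U_y)$, at charge $a_y$. *Continuing along S* means repeatedly serving an unserved customer $v\in X$ of least price from $\varphi(v)$. If $\varphi(v)$ has been activated, the charge is at most the price of v. Before the i-th serve operation, one of the i cheapest customers of X is still unserved. Hence, when T is active,

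> (P) while continuing along S, the i-th serve operation of the schedule is charged at most $c(i)$, for $i\le|X|$.

This holds no matter which customers were served earlier.

## 3 Algorithm FacPlan(F, R)

The algorithm has a planning phase and an incremental phase. It uses q = 100.

### Planning phase

The following procedure takes a quota ℓ and a guess $Q\subseteq F$ with $1\le|Q|\le q$. If $|Q|=q$, let $F_Q$ consist of the facilities outside Q that cost at most $\min_{y\in Q}f_y$. Otherwise let $F_Q=\emptyset$. Put $\pi_v=2d(v,Q)$.

The procedure maintains a clock t and a set $O\subseteq F_Q$. Customer v has *level* $p_v=\min\{t,\pi_v,d(v,O)\}$ and *offers* $(p_v-d(v,y))^+$ to facility y. It is *covered* once $\min\{\pi_v,d(v,O)\}\le t$.

**Greedy(ℓ, Q):**

1. Set $t:=0$ and $O:=\emptyset$.
2. While fewer than ℓ customers are covered: if the offers to some $y\in F_Q\setminus O$ sum to $2f_y$, add one such y to O; otherwise raise t continuously.
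3. Let X be the first ℓ customers covered, breaking ties arbitrarily. Put $T:=Q\cup O$, with anchors Q. Assign $v\in X$ to its nearest anchor if $\pi_v\le d(v,O)$, and to its nearest facility in O otherwise.
4. While some y violates (1), add y to T as a non-anchor, and reassign to it every $v\in X$ that is strictly closer to y than to the previous set T.

For each ℓ, we run Greedy for all guesses and keep a plan $S_\ell$ minimizing $w-\delta$. Its data carry the subscript ℓ. Put
$$b_\ell=w_\ell-\delta_\ell\ge0,\qquad b_0=\delta_0=0.$$

### Incremental phase

We construct schedules $\sigma_0,\sigma_1,\dots,\sigma_n$, where $\sigma_\ell$ has length ℓ and $\sigma_0$ is empty. The output is $\sigma_n$. While constructing $\sigma_\ell$, we use the following subroutine for an integer $h\le\ell$ and any plan S with at least h customers.

**Glue(S, h):**

1. Let k be the largest index in $\{0,\dots,\min\{h,\ell-1\}\}$ with $2b_k\le 2A+C(k)$. The index 0 always qualifies.
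2. Take $\sigma_k$, activate T, and continue along S up to length h.

We now define $\sigma_\ell$. From here on, $S=S_\ell$, and $T,Q,X,A,C,\delta,U_y,D_y,a_y$ refer to this plan. We use the first case that applies. Unless stated otherwise, continuing along S goes up to length ℓ.

**Case 0:** $D(Q)\ge2\delta$. Let $S^\circ$ be S with all anchors declared non-anchors. Take Glue$(S^\circ,\ell)$.

If Case 0 does not apply, then
$$|Q|=100,\qquad f_y\ge\delta/2>0\ \ (y\in Q),\qquad D(Q)<2\delta.\tag{2}$$
Define the nondecreasing target function
$$\tau(i)=2A+C(i)-2\delta\qquad(0\le i\le\ell).$$
Let j be the largest index in $\{0,\dots,\ell-1\}$ with $2b_j\le\tau(j)$. It exists because $\tau(0)\ge0$. Let Z consist of 8 anchors with the fewest customers in their clusters, and put $z=\sum_{y\in Z}|U_y|$.

**Case 1:** $\delta_j\ge\delta$. Take $\sigma_j$, activate T, and continue along S.

**Case 2:** $j+z\le\ell$ and $C(j+z)\le C(j)+2\delta$. Let $S'$ be S with Z and its clusters deleted. Take Glue$(S',j)$, activate Z, and continue along S.

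Since $C(z)=0$, Case 2 covers $j=0$. It also covers $z=0$. In the remaining cases, therefore, $j,z\ge1$. Let $\psi=$ Glue$(S_j,j)$, let V be the set of customers it serves, and put
$$P=\Big(X_j\cup\bigcup_{y\in Q\setminus Z}U_y\Big)\setminus V.$$

**Case 3:** $|P|\ge2z$. Take ψ and activate $T\setminus Z$. A customer of P that lies in a cluster of $Q\setminus Z$ can now be served from its anchor, and any other customer of P can be served as in $S_j$. Serve the $\min\{z,\ell-j\}$ customers of P with the smallest such charges. If the length is still below ℓ, activate Z and continue along S.

**Case 4:** $|P|<2z$. Choose a set $Y\subseteq Q\setminus Z$ of 12 anchors, each satisfying
$$4\,|U_y\setminus V|+|U_y\setminus X_j|\le|U_y|.\tag{3}$$
Take ψ, activate $T\setminus Y$, and continue along S, with one change: customers in the clusters of Y are served from their nearest facility in $T_j$.

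We will show that the set Y exists.

## 4 Analysis

**Theorem 4.1.** *On every metric instance, FacPlan runs in deterministic polynomial time and returns a sequence with $ALG_\ell\le4\,OPT_\ell$ for all ℓ.*

We begin with the planning phase. Consider a run of Greedy whose step 2 ends at time λ. Let $\alpha_v$ be the time at which v is covered, or λ if it is never covered. The first lemma is the Lagrangian inequality of [9] in the presence of penalties. The multipliers $\mu_v$ in its proof come from [2].

**Lemma 4.2.** *For all $y\in F_Q$ and $W\subseteq R$,*
$$\sum_{v\in W}\alpha_v\le2f_y+2\sum_{v\in W}d(v,y).$$

*Proof.* Write $d_v=d(v,y)$. We may discard customers with $\alpha_v\le d_v$ and assume that W remains nonempty. Let $t_v$ be the first time t with $d(v,O)\le t$, or λ if there is none. Then $\alpha_v=\min\{\pi_v,t_v\}$, so $t_v>d_v$. Put
$$\mu_v=\frac{\alpha_v-d_v}{t_v-d_v}\in(0,1].$$
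Since $\pi_v-d_v\ge\mu_v(t_v-d_v)$, we have
$$\big(\min\{\pi_v,x\}-d_v\big)^+\ge\mu_v(x-d_v)\qquad\text{for all }x\le t_v.\tag{4}$$

For $u,v\in W$, let $O_u$ be the set of facilities added strictly before time $t_u$, and let $x_{uv}=\min\{t_u,d(v,O_u)\}$. If $t_v\ge t_u$, then $d(v,O_u)\ge t_u$ and $x_{uv}=t_u$. If $t_v<t_u$, then $d(v,O_u)\le t_v$. Thus $x_{uv}\le t_v$ in both cases.

Moreover, $d(u,O_u)\ge t_u$, so the triangle inequality gives $x_{uv}\ge t_u-d_u-d_v$. For each pair, apply the equality to the customer with the earlier time and this inequality to the other. We obtain
$$x_{uv}+x_{vu}\ge(t_u-d_u)+(t_v-d_v)\qquad(u,v\in W).\tag{5}$$

The offers to y never sum to more than $2f_y$. Indeed, they start at zero, vary continuously with t, do not increase when O grows, and vanish once $y\in O$. When the clock reaches $t_u$, the level of v is $\min\{\pi_v,x_{uv}\}$. Hence (4) gives
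$$\sum_{v\in W}\mu_v(x_{uv}-d_v)\le2f_y .$$
Multiply by $\mu_u$ and sum over $u\in W$. With $M=\sum_{v\in W}\mu_v$, inequality (5) yields
$$M\sum_{v\in W}(\alpha_v-d_v)=M\sum_{v\in W}\mu_v(t_v-d_v)\le\sum_{u,v\in W}\mu_u\mu_vx_{uv}\le M\Big(2f_y+\sum_{v\in W}\mu_vd_v\Big).$$
The claim follows because $\mu_v\le1$. □

**Lemma 4.3.** *Let $q\ge1$ and $1\le\ell\le n$. Greedy runs in polynomial time and returns a stable plan with ℓ customers. For some guess Q, this plan satisfies $w\le2\,OPT_\ell+\delta$ and $\delta\le2\,OPT_\ell/q$.*

*Proof.* Step 2 adds at most m facilities. For fixed O, the offers are piecewise linear in t, with breakpoints determined by the input distances. The next event can therefore be computed in polynomial time.

Step 4 adds at most m facilities and ends with a stable plan. It does not change δ. It does not increase w either: a reassigned customer contributed at least $d(v,T)$ before and contributes $d(v,y)$ afterwards, and the total saving exceeds $2f_y$. So it suffices to bound the weight after step 3, which is
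$$w=2f(Q)+2f(O)+\sum_{v\in X}p_v.\tag{6}$$

Throughout step 2,
$$2f(O)+\sum_{v\in R}p_v=\sum_{v\in R}\min\{t,\alpha_v\}.\tag{7}$$
To see this, note that both sides start at zero and grow at a rate equal to the number of uncovered customers. Adding y to O lowers the sum of the levels by exactly $2f_y$.

If step 2 ends because a facility is added, let $O^-$ be O without that facility. Otherwise let $O^-=O$. In both cases $2f(O)\le2f(O^-)+\delta$. Put $p_v^-=\min\{\lambda,\pi_v,d(v,O^-)\}\ge p_v$.

Every customer with $p_v^-<\lambda$ was covered before the final event and so belongs to X. Consequently $p^-_v=\lambda$ for $v\notin X$. By (7) and $\alpha_v\le\lambda$, every set $X^*$ of ℓ customers satisfies
$$2f(O)+\sum_{v\in X}p_v\le\delta+\sum_{v\in R}\alpha_v-(n-\ell)\lambda\le\delta+\sum_{v\in X^*}\alpha_v.\tag{8}$$

Let $(T^*,X^*)$ be optimal for the ℓ-RFLP. Guess as Q the q most expensive facilities of $T^*$, or all of $T^*$ if it has fewer than q. Then $T^*\setminus Q\subseteq F_Q$ and $q\delta\le2f(Q)\le2\,OPT_\ell$.

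A customer that the optimum assigns to Q has $\alpha_v\le\pi_v=2d(v,T^*)$. Apply Lemma 4.2 to each other facility of $T^*$ and its customers. Summing gives
$$\sum_{v\in X^*}\alpha_v\le2\big(OPT_\ell-f(Q)\big).$$
Together with (6) and (8), this proves the lemma. □

In particular, $b_\ell\le2\,OPT_\ell$. Call a schedule *admissible* if $ch_i\le2b_i$ for every i up to its length. The next lemma is the reason for counting A twice in the weight, but the prices only once. It holds for arbitrary nonnegative numbers $b_i$ with $b_0=0$.

**Lemma 4.4.** *Suppose that $\sigma_k$ is admissible and $ch(\sigma_k)\le b_k$ for all $k<\ell$. Let $h\le\ell$, and let S be any plan with at least h customers. If $h=\ell$, assume also $2A+C(\ell)\le2b_\ell$. Then:*

*(a) Glue(S, h) is admissible and has charge at most $2A+C(h)$.*

*(b) If S has exactly h customers, the charge is at most $w-E/2$, where E is the total price of the customers of S that remain unserved.*

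*Proof.* Let k be the index chosen by Glue, so that $b_k\le A+C(k)/2$. For $k<i\le h$, property (P) gives
$$ch_i\le b_k+A+C(i)-C(k)\le2A+C(i)\le2b_i .$$
The last inequality follows from the maximality of k if $i<\ell$, and from the assumption if $i=\ell$. Positions up to k belong to $\sigma_k$, so the schedule is admissible.

Let $B\le C(h)-C(k)$ be the total price of the $h-k$ newly served customers. The total charge is at most $2A+C(k)/2+B$, which proves (a).

If $|X|=h$, the other k customers of X have total price $C(h)-B$, and this is at least both $C(k)$ and E. The charge is therefore at most
$$2A+\tfrac12\big(C(h)-B\big)+B=w-\tfrac12\big(C(h)-B\big)\le w-E/2.\qquad\square$$

These lemmas already give the simpler algorithm.

**Corollary 4.5.** *For every integer $q\ge1$, a $(4+4/q)$-competitive sequence for a metric instance can be computed in time $m^q$ times a fixed polynomial in the input size.*

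*Proof.* Let $S_\ell$ instead minimize w over all guesses, put $b_\ell=w_\ell$, and let $\sigma_\ell=$ Glue$(S_\ell,\ell)$. By Lemma 4.4 and induction, each $\sigma_\ell$ is admissible and has charge at most $b_\ell$. Lemma 4.3 gives $2b_\ell\le(4+4/q)\,OPT_\ell$. □

We return to FacPlan with q = 100 and show that the case distinction recovers the error.

**Lemma 4.6.** *For every ℓ, the schedule $\sigma_\ell$ is well defined and admissible, and $ch(\sigma_\ell)\le b_\ell-\delta_\ell$.*

*Proof.* We use induction on ℓ. The claim is trivial for $\ell=0$, and the induction hypothesis makes Lemma 4.4 available.

*Case 0.* The plan $S^\circ$ has weight $w_\ell-D(Q)\le w_\ell-2\delta=b_\ell-\delta$. Lemma 4.4(a) gives the claim.

In the other cases we have $\tau(\ell)=b_\ell-\delta$. By the choice of j,
$$\tau(i)\le2b_i\quad(j<i\le\ell),\qquad b_j\le A+C(j)/2-\delta.\tag{9}$$
Each case starts with an admissible schedule of length j and ends with a serve operation. It therefore suffices to show that $ch_i\le\tau(i)$ for $j<i\le\ell$. We use the following consequence of (P):

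> (∗) If a schedule of length $h<\ell$ has T active and charge at most $\tau(h)$, then continuing along S gives $ch_i\le\tau(i)$ for $h<i\le\ell$.

Note also that $a(Z)\ge4\delta$ by (2).

*Case 1.* After T is activated, the charge is at most
$$b_j-\delta_j+A\le2A+C(j)/2-2\delta\le\tau(j),$$
and (∗) applies.

*Case 2.* The plan $S'$ has $\ell-z\ge j$ customers. The deleted customers have price zero, so the j smallest prices of $S'$ sum to $C(j+z)$. By Lemma 4.4(a), Glue$(S',j)$ is admissible and has charge at most $2(A-a(Z))+C(j+z)$. After Z is activated, all of T is active and the charge is at most
$$2A-a(Z)+C(j+z)\le2A-4\delta+C(j)+2\delta=\tau(j).$$
Again (∗) applies.

In Cases 3 and 4 we have $\delta_j<\delta$. Let E be the total price in $S_j$ of the customers in $X_j\setminus V$. By Lemma 4.4 and (9), ψ is admissible and
$$ch(\psi)\le b_j+\delta_j-E/2\le A+C(j)/2-E/2.\tag{10}$$

*Case 3.* Once $T\setminus Z$ is active, the customers of P in clusters of $Q\setminus Z$ are free. The others are charged at most their prices in $S_j$. So serving all of P would be charged at most E. Since $|P|\ge2z$, the z cheapest customers are charged at most $E/2$ in total. By (10), the charge while they are served stays below or at
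$$2A+C(j)/2-a(Z)\le\tau(j).$$
If $j+z\ge\ell$, we are done. Otherwise $C(j+z)>C(j)+2\delta$, because Case 2 does not apply. After Z is activated, the charge is at most $2A+C(j)/2\le\tau(j+z)$, and (∗) applies with $h=j+z$.

*Case 4.* For $y\in Q\setminus Z$, put $u_y=|U_y\setminus V|$ and $r_y=|U_y\setminus X_j|$. Clusters are disjoint, so $\sum_y u_y\le|P|$.

The set $V\cup P$ has $j+|P|$ elements. It contains $X_j$, which has j elements, and it contains all clusters of $Q\setminus Z$. Hence $\sum_y r_y\le|P|$ as well, and
$$\sum_{y\in Q\setminus Z}(4u_y+r_y)\le5|P|<10z.$$
By the choice of Z, every $y\in Q\setminus Z$ has $|U_y|\ge z/8>0$. Thus fewer than 80 of these 92 anchors violate (3), and Y exists.

Let $y\in Y$. The triangle inequality and the stability of $S_j$ give
$$(|U_y|-r_y)\,d(y,T_j)\le\sum_{v\in U_y\cap X_j}\big(d(y,v)+d(v,T_j)\big)\le2D_y+2f_y=2a_y .$$
By (3), it follows that $u_y\,d(y,T_j)\le a_y/2$. Serving all of $U_y\setminus V$ from $T_j$ is therefore charged at most $D_y+a_y/2$. By (2) we have $f(Y)\ge6\delta$ and $D(Y)<2\delta$, so
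$$\sum_{y\in Y}\big(D_y+a_y/2\big)=a(Y)-\frac{f(Y)-D(Y)}2\le a(Y)-2\delta .$$
Every other serve operation after ψ obeys the bound in (P). Using (10), we obtain for $j<i\le\ell$
$$ch_i\le\big(A+C(j)/2\big)+\big(A-a(Y)\big)+\big(a(Y)-2\delta\big)+C(i)-C(j)\le\tau(i).\qquad\square$$

*Proof of Theorem 4.1.* By Lemmas 4.6 and 4.3,
$$ALG_\ell\le ch_\ell(\sigma_n)\le2b_\ell\le4\,OPT_\ell\qquad\text{for all }\ell.$$
The planning phase calls Greedy $O(nm^{100})$ times. Each $\sigma_\ell$ is obtained from one earlier schedule by appending $O(m+n)$ operations, and all case conditions involve only quantities already computed. The running time is thus polynomial. □

## 5 Lower bound

We use the cluster sizes of [1], but with opening costs that grow linearly. The instance then encodes online bidding. The bounds 4 and e for that problem are known [4]; we include the calculations for completeness.

**Theorem 5.1.** *For every $r<4$ there is an instance on the real line with no r-competitive sequence. For every $r<e$ there is such an instance with no r-competitive randomized sequence.*

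*Proof.* For $y=1,\dots,m$, place at the point $ym$ a facility of cost y and $2^{y-1}$ customers. Put $\ell_t=2^{t-1}$ for $t=1,\dots,m$. Then $OPT_{\ell_t}\le t$.

Fix a sequence. List its individual opening and service payments in chronological order, capping each at m. Only $\ell_t-1$ customers lie to the left of $tm$. By step $\ell_t$, the sequence has therefore opened a facility of cost at least t or paid a service cost of at least m. In either case, some listed payment up to that step is at least t.

Put $x_0=0$, and let $0<x_1<\dots<x_K=m$ be the successive record values in the list. They are integers, so $x_k\ge k$. We have
$$ALG_{\ell_t}\ge\sum_{k:\,x_{k-1}<t}x_k\qquad(1\le t\le m).\tag{11}$$

Suppose the sequence is r-competitive with $1\le r<4$. Put $s_k=x_1+\dots+x_k$. Taking $t=x_k+1$ in (11) gives
$$s_{k+1}\le r(x_k+1)\qquad(0\le k<K).$$
In particular, K tends to infinity with m.

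Fix $r'\in(r,4)$ and an integer $k_0\ge r/(r'-r)$. For $k_0\le k<K$ we get $s_{k+1}\le r'x_k=r'(s_k-s_{k-1})$. The quotients $\theta_k=s_{k+1}/s_k>1$ thus satisfy $\theta_{k_0}\le r'$ and
$$\theta_k\le r'(1-1/\theta_{k-1})\le(r'/4)\,\theta_{k-1}\qquad(k_0<k<K).$$
This bounds K independently of m, a contradiction for large m.

For the randomized bound, put $\mu_t=1/t-1/(t+1)$ for $t<m$ and $\mu_m=1/m$. Then $\sum_{t\ge u}\mu_t=1/u$ and $\sum_t\mu_tOPT_{\ell_t}\le1+\ln m$. By (11), every sequence satisfies
$$\sum_t\mu_tALG_{\ell_t}\ge H:=\sum_{k=1}^K\frac{x_k}{x_{k-1}+1}.$$
Each term is at least 1, so $H\ge K$. From $x\ge e\ln x$ and $x_k\ge k$ we also obtain
$$H\ge e\Big(\ln m-\sum_{k=1}^{K-1}\ln(1+1/x_k)\Big)\ge e\ln(m/K).$$
Hence $H\ge e\ln m-e\ln(e\ln m)$ for $m\ge2$. Taking expectations and letting m grow excludes every ratio below e. □

## 6 Randomized sequences

**Theorem 6.1.** *For every fixed $\varepsilon>0$, there is a polynomial-time randomized algorithm for metric instances with $\mathbb E[ALG_\ell]\le(2e^{1/e}+\varepsilon)\,OPT_\ell$ for all ℓ.*

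*Proof.* As in Corollary 4.5, compute plans $S_\ell$ with $w_\ell\le2(1+1/q)\,OPT_\ell$. Consider the directed graph on $\{0,\dots,n\}$ with an arc $(k,\ell)$ for all $k<\ell$.

A path from 0 to n defines a schedule: on arc $(k,\ell)$, activate $T_\ell$ and continue along $S_\ell$ up to length ℓ. Let this arc contribute $c_\ell(i)$ to each position $i\in\{k+1,\dots,\ell\}$, and in addition $A_\ell$ to position $k+1$. Let $B_j$ be the total contribution of the path to positions $1,\dots,j$. By (P), $ALG_j\le B_j$.

A distribution over paths induces a unit flow, and $\mathbb E[B_j]$ is linear in this flow. So a linear program of polynomial size, followed by path decomposition, finds a distribution minimizing γ subject to $\mathbb E[B_j]\le\gamma w_j$ for all j. We show that $\gamma\le e^{1/e}$. The theorem then follows by taking $q\ge3/\varepsilon$.

By the separating hyperplane theorem and a small perturbation, it suffices to prove the following. For all positive $\mu_1,\dots,\mu_n$ with sum 1, some path satisfies
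$$\sum_j\mu_jB_j\le e^{1/e}\sum_j\mu_jw_j .$$
Put $\nu_i=\sum_{j\ge i}\mu_j$. The left side is the length of the path when arc $(k,\ell)$ has length
$$A_\ell\,\nu_{k+1}+\sum_{k<i\le\ell}\nu_i\,c_\ell(i).$$
Let $\Gamma_\ell$ be the distance from 0 to ℓ under these lengths. For real s, define $\ell(s)=|\{i\in\{1,\dots,n\}:\nu_i\ge e^{-s}\}|$ and $G(s)=\Gamma_{\ell(s)}$. Then $G(s)=0$ for $s<0$, and $G(s)=\Gamma_n$ for large s. For $\ell\ge1$, the integral of $e^{-s}$ over $\{s:\ell(s)=\ell\}$ equals $\mu_\ell$.

Let $L=1/e+\min\{\xi,1\}$, where ξ is exponential with mean 1. Direct calculation gives
$$\mathbb E[L]=1,\qquad\mathbb E[e^L]=2e^{1/e},\qquad\Pr[L>x]\le e^{1/e-x}\ \text{ for all real }x.$$
Fix $s\ge0$, and put $\ell=\ell(s)$ and $k=\ell(s-L)$. An index i exceeds k exactly when $\nu_i<e^{L-s}$. Using the arc $(k,\ell)$ if $k<\ell$, and trivially if $k=\ell$, we get
$$G(s)\le G(s-L)+A_\ell e^{L-s}+\sum_{i\le\ell}\nu_i\,c_\ell(i)\,\mathbf 1[L>s+\ln\nu_i].$$
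Taking expectations yields
$$G(s)-\mathbb E[G(s-L)]\le e^{1/e}e^{-s}\big(2A_\ell+C_\ell(\ell)\big)=e^{1/e}e^{-s}w_{\ell(s)}.$$
Integrate over $[0,N]$ for large N. The left side becomes $\mathbb E\int_{N-L}^NG(s)\,ds=\Gamma_n\mathbb E[L]=\Gamma_n$. The right side is at most $e^{1/e}\sum_j\mu_jw_j$, as required. □

## 7 Conclusions

The optimal deterministic competitive ratio of the metric IncFLP is 4, and it is attained in polynomial time. This answers both questions on the ratio raised in [1].

Two questions remain. We have not optimized the constant q = 100, and it would be useful to reach ratio 4 with a practical running time. For randomized polynomial-time algorithms, our bounds leave a gap between $e\approx2.718$ and $2e^{1/e}\approx2.889$.
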